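# HOW CLOSE CAN ACQUIRED ROWS BRING A SAMPLER TO THE CONDITIONAL LAW? MINIMAX CERTIFICATES, AN APPROXIMATION SCHEME AND HARDNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A constrained decoder that has read only some of a language model's next-token rows cannot identify the grammar-conditional law. It can still choose the sampler whose worst-case total variation (TV) to that law is smallest. The best previous guarantee is within a factor two of this minimax value. It requires exact rows, positive resolved mass and an out-of-event token at every prefix. We replace the factor two by $1+\eta$, for every $\eta>0$, and remove all three assumptions. A deterministic algorithm, polynomial in the recorded information and in $1/\eta$, returns both the sampler and its certificate. It accepts interval-valued rows and error bounds on estimates of future validity, and it needs no count of the valid strings. Exact optimization is NP-hard already for one exact row, and the dependence on $1/\eta$ cannot be made polylogarithmic unless P = NP. For exact rows we also give a formula for the minimax value, a closed-form sampler whose ratio tends to one as the unresolved share of the mass vanishes, and a linear-time scheme when that share is at most one half.

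## 1 INTRODUCTION

Sampling a language model conditioned on a grammar requires the probability that each prefix will be completed validly (Park et al., 2024). A decoder with a finite budget knows these probabilities only in part. It has acquired some rows, possibly with numerical error, and it may hold estimates at other prefixes. We ask which law it should sample, and what fidelity it can certify.

Anonymous (2027) answer this up to a constant. Let $L>0$ be the mass of the resolved valid leaves, $R$ the mass of the unqueried frontier, and $m$ the smallest number of valid leaves below a frontier prefix. Suppose that the acquired rows are exact and that every nonterminal prefix has an out-of-event token. Their Proposition 9 places the minimax TV error in the range

$$\frac{m}{m+1}\,\frac{R}{L+R}\;\le\;\mathrm{OPT}\;\le\;\frac{R}{L+R}.\tag{1}$$

The upper bound is the error of the sampler that ignores unresolved leaves. For estimated future validity, their Theorem 6 and Proposition 8 give certificates without an optimality guarantee.

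**What is new.** We compute the minimax law to any relative accuracy, for any combination of these kinds of information. The difficulty is that OPT can be exponentially small, and conditioning on a rare event magnifies small changes in a row. A discretization that slightly violates the recorded constraints is therefore insufficient. Our main tool, Lemma 9, glues approximately matching local solutions into an exactly feasible one, and moves each coordinate by only a small fraction of its own range.

**Contributions.**

1. *The minimax guarantee up to $1+\eta$.* Theorem 2 gives a fully polynomial approximation scheme for the best sampler. It also approximates the best certificate of any given sampler.
2. *Fast certificates from exact rows.* Proposition 4 determines OPT in the setting of (1). Theorem 5 attains ratio $1+r_{\max}/L$ in closed form, where $r_{\max}$ is the largest frontier mass. For $R\le L$, Proposition 6 attains any fixed ratio above one in linear time.
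3. *A matching computational limit.* Theorem 7 shows that ratio one is NP-hard, even when $R/L$ is an arbitrarily small constant.

## 2 RELATED WORK

**Certificates for the conditional law.** Park et al. (2024) introduced expected future grammaticality and refine upper bounds on it. Alpay & Senturk (2026) bound the one-step distortion of masking, and Nie et al. (2026) bound the effect of estimation error. Anonymous (2027) sharpen the latter bound and prove (1), the closest result to ours. The extreme completions in Proposition 4 extend the two used in their proof. Song & Shah (2026) compute sharp lower token probabilities for nucleus sampling from interval weights, one coordinate at a time.

**Exact samplers.** CARS (Parys et al., 2026) samples the conditional law exactly by acquiring further rows at random. Zhang (2026) determines query and round costs of exact sampling from interval weights. Our problem starts when querying has stopped.

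**Sets of probabilities and least cores.** Imprecise probability trees (de Cooman & Hermans, 2008) bound the expectation of a fixed function. TV adds a maximum over exponentially many events, and we then minimize over samplers. This resembles the least core of a cooperative game. Hardness results and approximation schemes for least cores are known for weighted voting games (Elkind et al., 2009), and Schulz & Uhan (2013) give a scheme for scheduling games. Our reduction borrows the use of two complementary halves of a PARTITION instance from Elkind et al.

**Optimization on trees.** Our linearization combines realization probabilities (Koller et al., 1996) with the normalization of Charnes & Cooper (1962). Bienstock & Muñoz (2018) approximate bounded-treewidth problems by linear programs, with a tolerance in feasibility. Lemma 9 removes that tolerance for the polytopes needed here. Its grids use a weak form of barycentric spanner (Awerbuch & Kleinberg, 2008). We also use three standard devices: writing a dynamic program as a linear program (Martin et al., 1990), reducing a fractional knapsack to one fractional item (Dantzig, 1957), and separating large from small items (Ibarra & Kim, 1975).

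## 3 WHAT A DECODER KNOWS, AND WHAT IT CAN CERTIFY

**Setup.** Let $\mathcal L$ be a nonempty prefix-free set of strings of length at most $T$ over a vocabulary $\Sigma$. Its members are the *leaves* of a trie. Write $A(v)$ for the tokens that keep the prefix $v$ in the trie. At a nonterminal $v$ with $A(v)\ne\Sigma$, the remaining tokens are merged into one *failure* child.

A model $p$ assigns a probability row $p(\cdot\mid v)$ to each nonterminal prefix, and $p(v)$ is the probability of reaching $v$. Future validity $\Phi$ is one at leaves and zero at failures. Elsewhere,

$$\Phi(v)=\sum_{y\in A(v)}p(y\mid v)\,\Phi(vy).$$

If $Z=\Phi(\mathrm{root})>0$, the conditional law is $\mu_p(x)=p(x)/Z$ on $\mathcal L$.

**Definition 1 (Records and minimax error).** A *record* lists a subtree $\mathcal T$ containing the root, in which each node has either all or none of its children. It attaches statements with rational data to the edges, nodes and internal nodes of $\mathcal T$, respectively, at most one of each kind per location:

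$$\underline p_{vy}\le p(y\mid v)\le\overline p_{vy},\tag{R1}$$

$$\underline\Phi_v\le\Phi(v)\le\overline\Phi_v,\tag{R2}$$

$$\sum_{y\in A(v)}p(y\mid v)\,\big|\hat\Phi(vy)-\Phi(vy)\big|\le\epsilon_v\,\Phi(v).\tag{R3}$$

Let $\mathcal M$ be the set of laws $\mu_p$ of models that satisfy the record and have $Z>0$. We assume $\mathcal M\neq\emptyset$. For a law $q$ on $\mathcal L$, put

$$\mathrm{err}(q)=\sup_{\mu\in\mathcal M}\mathrm{TV}(q,\mu),\qquad \mathrm{OPT}=\min_q\mathrm{err}(q).$$

An exact row is (R1) with equal endpoints, and wider intervals express numerical error. Statement (R2) covers additive and relative bounds on an estimate of $\Phi$. Statement (R3) bounds the averaged error that appears in Theorem 6(a,b) of Anonymous (2027).

The childless nodes of $\mathcal T$, other than failures, are its *tips*. A tip $f$ has $m_f\ge1$ leaves at or below it. The *floor* of a law $q$ at $f$ is the least probability that $q$ gives one of these leaves.

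An algorithm receives the record and access to the mask $v\mapsto A(v)$. It is also told which tips have no failure below them. In the setting of (1), these are just the tips that are leaves.

### 3.1 The minimax law can be approximated to any accuracy

**Theorem 2 (Minimax certificates).** *Let $0<\eta\le1$ be rational. The following can be computed deterministically, without querying the model, in time polynomial in the input length, $T$, $|\Sigma|$ and $1/\eta$.*

*(a) An explicitly listed law $q$ on $\mathcal L$ and a number $B$ such that*
$$\mathrm{err}(q)\le B\le(1+\eta)\,\mathrm{OPT}.$$

*(b) For any law $q$ whose floors are given as rationals, a number $B(q)$ such that*
$$\mathrm{err}(q)\le B(q)\le(1+\eta)\,\mathrm{err}(q).$$

The proof is in Sections A.1–A.3. The consistent models form a polytope with six variables per node, linked along a tree. The probability of each tip varies by at most $2\,\mathrm{OPT}$ over this polytope. Grids fitted to these ranges thus incur an error proportional to OPT.

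The language may be exponentially larger than the record. The algorithm lists only $O(1/\eta)$ leaves below each tip.

### 3.2 Comparison with every other certificate

Call a number *sound* for a record if it bounds $\mathrm{err}(q')$ for some law $q'$.

**Corollary 3 (Stopping and per-prefix certificates).** *The number $B$ is at most $1+\eta$ times every sound number. Along any sequence of records, $B\le\varepsilon$ therefore holds no later than any sound certificate reaches $\varepsilon/(1+\eta)$. Theorem 2 and this comparison also hold for the next-token kernel proportional to $p(y\mid v)\Phi(vy)$, given statements about the row at $v$ and the values $\Phi(vy)$.*

*Proof.* Every sound number is at least OPT. For the last claim, make $v$ the root. Replace the subtree of each child by a single leaf, keeping a failure below that child exactly when there was one. The possible values of $\Phi(vy)$ are unchanged, and the terminal law is now the kernel. □

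## 4 A HIERARCHY OF CERTIFICATES FROM EXACT ROWS

This section adopts the setting of (1). Every internal node of $\mathcal T$ has an exact row, nothing else is recorded, and every nonterminal prefix has a failure child.

The tips that are leaves are *resolved* and have total mass $L>0$. The other tips form the frontier $F$, with masses $r_f=p(f)$ and total $R>0$. For a vector $h$ write $h(S)=\sum_{f\in S}h_f$, and put

$$g(s)=\frac{s}{L+s},\qquad \rho=g(R),\qquad r_{\max}=\max_{f\in F} r_f.$$

For $h\in\mathbb R_{\ge0}^F$ with $\sum_f m_fh_f\le1$, let $q^h$ give probability $h_f$ to each leaf below $f$. It divides the remaining probability among the resolved leaves in proportion to $p$.

**Proposition 4 (Exact minimax value).** *Define*
$$G(h)=\max\Big\{\sum_{f\in F}m_fh_f,\ \ \max_{S\subseteq F}\big[g(r(S))-h(S)\big]\Big\}.$$
*Every law $q$ with frontier floors $h$ has $\mathrm{err}(q)\ge G(h)$, with equality for $q^h$. Consequently $\mathrm{OPT}=\min_{h\ge0}G(h)$.*

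The first term is the loss when no unresolved leaf has mass. The second is the loss when exactly the prefixes in $S$ complete validly. Section A.4 gives the proof.

**Tier 0, Resolved leaves.** The choice $h=0$ is the sampler of Anonymous (2027), with error $\rho$.

**Tier 1, Closed form.** Define

$$R(\tau)=\sum_{f\in F}r_f\min\{1,\tau m_f\},\qquad \Gamma=\max_{\tau\ge0}\frac{g(R(\tau))}{1+\tau}.$$

The maximum is attained in $(0,1]$, because $R(0)=0$ and $R(\tau)=R$ for $\tau\ge1$. Fix a maximizer $\tau$, and put $s=R(\tau)$ and $\lambda=L/(L+s)^2$. Set

$$h_f=\lambda\beta_f r_f,\qquad \beta_f=\begin{cases}1,&\tau m_f<1,\\ \beta,&\tau m_f=1,\\ 0,&\tau m_f>1,\end{cases}\tag{2}$$

with $\beta\in[0,1]$ chosen so that $\sum_f m_fh_f=\Gamma$. This sampler spends probability only on frontier prefixes with few completions.

**Theorem 5 (Threshold sampler).** *Such a $\beta$ exists, and*
$$\mathrm{err}(q^h)=\Gamma<\rho,\qquad \Gamma\le\Big(1+\frac{r_{\max}}{L}\Big)\mathrm{OPT}.$$
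*If all $m_f$ equal $m$ and $R\le mL$, then $\mathrm{OPT}=\Gamma=\frac{m}{m+1}\rho$. Given $L$ and the pairs $(r_f,m_f)$, computing $\Gamma$ and $h$ takes one sort and $O(|F|)$ arithmetic operations and square roots.*

The proof is in Section A.5. At the level $\rho\le0.02$ used in the experiments of Anonymous (2027), the guaranteed ratio falls from 2 to 1.021.

**Tier 2, Bundled frontier.** Merging small frontier prefixes makes the instance passed to Theorem 2 independent of $|F|$ in its number of nodes.

**Proposition 6 (Linear-time scheme).** *Let $R\le L$ and $0<\eta\le1$. Given $L$, the $r_f$ and the counts $\min\{m_f,\lceil2/\eta\rceil+1\}$, one can find $h$ and $B'$ with*
$$\mathrm{err}(q^h)\le B'\le(1+6\eta)\,\mathrm{OPT}.$$
*This takes $O(|F|+1/\eta)$ arithmetic operations and one application of Theorem 2 to a record with $O(1/\eta)$ nodes.*

Section A.6 gives the proof. By (1), the hypothesis $R\le L$ holds whenever an error of $1/4$ can be certified at all.

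**Tier 3, Exact.** The remaining factor cannot be removed efficiently.

**Theorem 7 (Hardness).** *Fix any rational $\kappa\in(0,1/2]$. On records with one exact row, $R/L=2\kappa$ and all $m_f\le2$, it is NP-hard to compute OPT, and NP-hard to compute an optimal law. Unless P = NP, the guarantee of Theorem 2(a) cannot be met in time polynomial in the input length and $\log(1/\eta)$.*

The reduction is in Section A.7.

## 5 WHERE EARLIER CERTIFICATES ARE LOOSE

Let the root lead to a leaf with probability $1-r$ and to a prefix $v_1$ with probability $r\le1/2$. The prefixes $v_1,\dots,v_k$ form a chain ending in a second leaf. Each has one legal token, whose true probability is one. Until the whole chain has been acquired, $L=1-r$, $R=r$ and $m=1$. Theorem 5 gives $\mathrm{OPT}=r/2$.

**The factor two is attained, and can cost arbitrarily many rows.** The threshold sampler certifies error $r/2$ from the root row alone. The resolved-leaf certificate stays at $r$ until all $k+1$ rows are known.

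**Summed local certificates have no constant ratio.** Proposition 8 of Anonymous (2027) weights each child by the midpoint of its interval for $\Phi$. It charges each step

$$\frac{\sum_y p(y\mid v)\,(\overline\Phi_{vy}-\underline\Phi_{vy})}{\sum_y p(y\mid v)\,(\overline\Phi_{vy}+\underline\Phi_{vy})}.$$

Suppose every row except that of $v_k$ is known. The root is charged $r/(2-r)$, the chain is entered with that same probability, and each of $v_1,\dots,v_{k-1}$ is charged one. The expected total is $kr/(2-r)\ge k\,\mathrm{OPT}$. For $r\le1/k$ this total is below one, so truncating it does not help.

## 6 DISCUSSION AND SCOPE

The best terminal guarantee allowed by a record can be approximated within every factor above one, while factor one is NP-hard. The polynomial in Theorem 2 has high degree, since the proof uses $O((N^2/\eta)^6)$ cells at each of $N$ nodes. The threshold sampler is the construction suited to implementation.

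Optimality is relative to an explicit record and to all models consistent with it. We do not optimize which rows to acquire. Nor do we treat online decoders whose error promises cover exponentially many unlisted prefixes, for which Theorem 6(c) of Anonymous (2027) remains applicable. If the recorded statements hold jointly with probability $1-\alpha$, so does the certificate.

## REPRODUCIBILITY STATEMENT

This paper reports no experiments. Besides the NP-completeness of PARTITION (Karp, 1972), the proofs use two external facts from Schrijver (1986). Rational linear programs can be solved in polynomial time (Theorem 13.4). If a polyhedron in $\mathbb R^n$ is defined by inequalities of encoding length at most $\varphi$, its vertices have encoding length at most $4n^2\varphi$ (Theorem 10.2).

## A PROOFS

### A.1 The consistent laws form a polytope

Let $N=|\mathcal T|$. Intersect every recorded interval with $[0,1]$, and use $[0,1]$ where none is given. Set the interval for $\Phi$ to $[0,0]$ at failures and to $[1,1]$ at tips with no failure below. None of this changes $\mathcal M$.

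A *tree polytope* has a block of variables $\xi_u\in\mathbb R^d$ for each vertex $u$ of a rooted tree. It is nonempty and bounded, and each of its defining rational inequalities involves one block or two adjacent blocks.

**Lemma 8 (Linearization).** *One can construct in polynomial time a tree polytope $P$ with $d=6$ and one block per node of $\mathcal T$, where the block of each tip $f$ has a coordinate $z_f$. Let $\mathcal Z$ be the projection of $P$ on these coordinates, and define*
$$H(h)=\max_{z\in\mathcal Z}\sum_{f\text{ tip}}(z_f-h_f)^+.$$

*(i) A law on $\mathcal L$ belongs to $\mathcal M$ if and only if its vector of tip probabilities belongs to $\mathcal Z$.*

*(ii) A law $q$ with floors $h$ has $\mathrm{err}(q)=H(h)$.*

*(iii) Each $z_f$ varies by at most $2\,\mathrm{OPT}$ over $P$.*

*Proof.* **Step 1: from models to flows.** Consider variables $w_u,z_u\ge0$ for $u\in\mathcal T$, subject to

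$$\begin{gathered}
z_{\mathrm{root}}=1,\qquad w_v=\sum_y w_{vy},\qquad z_v=\sum_y z_{vy},\\
\underline p_{vy}w_v\le w_{vy}\le\overline p_{vy}w_v,\qquad \underline\Phi_uw_u\le z_u\le\overline\Phi_uw_u,\\
\sum_{y\in A(v)}\big|\hat\Phi(vy)w_{vy}-z_{vy}\big|\le\epsilon_vz_v .
\end{gathered}\tag{3}$$

Here $v$ ranges over internal nodes, and the first two sums include the failure child. The last constraint is present only where (R3) is recorded. A consistent model gives the solution $w_u=p(u)/Z$, $z_u=p(u)\Phi(u)/Z$. In this solution $z_f$ is the probability of tip $f$ under $\mu_p$.

**Step 2: from flows to models.** Take a solution of (3) and any law $\mu$ with tip probabilities $z_f$. Since $z_u\le w_u$ everywhere, $w_{\mathrm{root}}\ge1$. Fix one consistent model $p^0$, and define $p$ as follows.

- At an internal node $v$ with $w_v>0$, put $p(y\mid v)=w_{vy}/w_v$.
- Below a tip $f$ with $w_f>0$, give each leaf $x$ conditional probability $\mu(x)/w_f$. Give the remainder $1-z_f/w_f$ to one failure below $f$; this remainder is zero if no failure exists. The chain rule supplies rows with these probabilities.
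- At and below every node with $w_u=0$, use the rows of $p^0$.

Backward induction gives $\Phi(u)=z_u/w_u$ whenever $w_u>0$. Dividing (3) by $w_u$ verifies the statements about that node and its row. The statements at a node with $w_u=0$ depend only on rows copied from $p^0$, so they also hold. Finally $p(x)=\mu(x)/w_{\mathrm{root}}$ for all $x\in\mathcal L$, and hence $\mu_p=\mu$.

**Step 3: six variables per node.** Order the children of each node. Form a new rooted tree by joining each node to its first child and to its next sibling. Give $u$ the nonnegative block

$$\xi_u=(w_u,z_u,a_u,\bar w_u,\bar z_u,b_u).$$

Here $a_u$ copies the weight of the parent of $u$ in $\mathcal T$. The barred variables are sums over $u$ and its later siblings, and $b_u$ is the unused part of the parent's (R3) budget.

Write $e_u=|\hat\Phi(u)w_u-z_u|$, with $\hat\Phi=0$ at failures. If the parent $v$ has no (R3) statement, use $e_u=\epsilon_v=0$ instead. Impose the following constraints.

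- At every node, $\underline\Phi_uw_u\le z_u\le\overline\Phi_uw_u$.
- At the root, $z_u=1$ and $a_u=\bar w_u=\bar z_u=b_u=0$. Elsewhere, $\underline p_ua_u\le w_u\le\overline p_ua_u$.
- If $u$ is the first child of $v$, then $a_u=\bar w_u=w_v$, $\bar z_u=z_v$ and $b_u=\epsilon_vz_v$.
- If $u'$ is the next sibling of $u$, then $a_{u'}=a_u$, $\bar w_{u'}=\bar w_u-w_u$, $\bar z_{u'}=\bar z_u-z_u$ and $b_{u'}+e_u\le b_u$.
- If $u$ is a last child, then $\bar w_u=w_u$, $\bar z_u=z_u$ and $e_u\le b_u$.

Each inequality containing $e_u$ is a pair of linear inequalities. Summing along siblings shows that this polyhedron projects exactly onto (3).

**Step 4: boundedness.** The polyhedron lies in the nonnegative orthant, so it is the convex hull of its vertices plus its recession cone. All $z_u$ lie in $[0,1]$, so recession directions vanish in those coordinates. The bound on vertex encoding length gives a computable $M$, with polynomially many bits, that exceeds every vertex coordinate. Adding $w_{\mathrm{root}}\le M$ keeps all vertices and therefore preserves $\mathcal Z$. It also bounds every variable. This defines $P$ and proves (i).

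**Step 5: floors and ranges.** For every law $\mu$ with tip probabilities $z$,

$$\sum_{x\text{ at or below }f}(\mu(x)-q(x))^+\le(z_f-h_f)^+.$$

Indeed, if the left side is positive, it equals $\mu(E)-q(E)$ for a nonempty set $E$ of these leaves. Equality holds when $\mu$ puts all of $z_f$ on a leaf attaining the floor. By (i) this choice is allowed at all tips simultaneously, which proves (ii). Any two laws in $\mathcal M$ are within OPT of an optimal $q$, which proves (iii). □

### A.2 Discretization with exact feasibility

For a tree polytope $P$, let $P_u$ be its projection on block $u$. The difference set $D_u=P_u-P_u$ is convex and symmetric about zero.

Given families of cells covering the sets $P_u$, call cells $c,c'$ at adjacent vertices $u,u'$ *compatible* if some $\xi\in P$ has $\xi_u\in c$ and $\xi_{u'}\in c'$. A *labelling* chooses one cell $c_u$ per vertex, compatibly along every edge.

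**Lemma 9 (Gluing).** *Fix $d$. Let $P$ be a tree polytope with $N$ blocks, and let $n\ge1$ be an integer. In time polynomial in $n$ and the encoding length of $P$, one can cover each $P_u$ by $O(n^d)$ polyhedral cells, each meeting $P_u$, and determine all compatible pairs. The cells can be chosen so that every labelling admits a point $\hat\xi\in P$ with*
$$c_u\subseteq\hat\xi_u+\frac Nn D_u\qquad\text{for all }u.$$

*Proof.* Put $\theta=1/n$.

**Step 1: a spanning set for each block.** Fix $u$. Let $D^j$ consist of the vectors in $D_u$ whose first $j-1$ coordinates vanish. For $j=1,\dots,d$, choose $t^j\in D^j$ with largest $j$th coordinate. This is a linear program over $P\times P$.

Every $t\in D_u$ can be written as $\sum_j\alpha_jt^j$ with $|\alpha_j|\le2^{j-1}$. To see this, suppose the current remainder lies in $2^{j-1}D^j$. By symmetry, its $j$th coordinate has absolute value at most $2^{j-1}t^j_j$. Subtracting a multiple $\alpha_jt^j$ with $|\alpha_j|\le2^{j-1}$ clears that coordinate and leaves a remainder in $2^jD^{j+1}$. After $d$ steps the remainder is zero.

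**Step 2: the cells.** Fix $\xi^0\in P$. Cut the box $\prod_j[-2^{j-1},2^{j-1}]$ into cubes of side $\theta/d$. Take their images under $\alpha\mapsto\xi^0_u+\sum_j\alpha_jt^j$, and discard the images that miss $P_u$. The remaining $O(n^d)$ cells cover $P_u$. Two points of one cell differ by an element of $\theta D_u$. Each intersection or compatibility test is a linear program of polynomial size.

**Step 3: local witnesses.** Fix a labelling, and write $u^-$ for the parent of a nonroot vertex $u$. Choose $\xi^u\in P$ whose blocks at $u$ and $u^-$ lie in $c_u$ and $c_{u^-}$. For the root, choose any point of $P$ whose root block lies in the root's cell.

The points $\xi^{u^-}$ and $\xi^u$ have their $u^-$ blocks in the same cell. Hence there are $\sigma^u,\pi^u\in P$ such that

$$\big(\xi^{u^-}-\xi^u\big)_{u^-}=\theta\,\big(\sigma^u-\pi^u\big)_{u^-}.\tag{4}$$

**Step 4: cancelling all mismatches.** Let $I(v)$ be the set of nonroot vertices on the path from the root to $v$, including $v$ if it is not the root. With both sums taken over nonroot vertices, define

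$$\zeta^v=\frac{\xi^v+\theta\sum_{u\in I(v)}\sigma^u+\theta\sum_{u\notin I(v)}\pi^u}{1+(N-1)\theta}.$$

This is a convex combination of points of $P$, so $\zeta^v\in P$. For nonroot $v$,

$$\zeta^v-\zeta^{v^-}=\frac{\xi^v-\xi^{v^-}+\theta(\sigma^v-\pi^v)}{1+(N-1)\theta},$$

and the $v^-$ block of this vector vanishes by (4).

Define $\hat\xi$ by $\hat\xi_v=\zeta^v_v$. On each edge, the pair $(\hat\xi_{v^-},\hat\xi_v)$ consists of two blocks of the single feasible point $\zeta^v$. Thus $\hat\xi$ satisfies every defining inequality of $P$.

**Step 5: displacement.** The vector $\xi^v-\zeta^v$ is a sum of $N-1$ differences of points of $P$, each with coefficient at most $\theta$. Hence $\xi^v_v-\hat\xi_v\in(N-1)\theta D_v$. Combining this with $c_v\subseteq\xi^v_v+\theta D_v$ proves the lemma. □

### A.3 Proof of Theorem 2

**Step 1: a uniform approximation of $H$.** Apply Lemma 9 to the polytope of Lemma 8, with $n=\lceil4N^2/\eta\rceil$. For each cell $c$ at a tip $f$, compute

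$$\hat z_f(c)=\max\{z_f:\ \xi\in P,\ \xi_f\in c\}.$$

Define

$$\widetilde H(h)=\max_{\text{labellings}}\ \sum_f\big(\hat z_f(c_f)-h_f\big)^+.$$

Every point of $P$ lies in the cells of some labelling, so $H\le\widetilde H$. Conversely, fix a labelling and take $\hat\xi$ from Lemma 9. By Lemma 8(iii), $\hat z_f(c_f)$ exceeds the $z_f$ coordinate of $\hat\xi$ by at most $2N\,\mathrm{OPT}/n$. Summing over at most $N$ tips gives, for every $h$,

$$H(h)\le\widetilde H(h)\le H(h)+\frac\eta2\,\mathrm{OPT}.\tag{5}$$

**Step 2: a linear program for $\widetilde H$.** Let $\phi_u(c)=(\hat z_u(c)-h_u)^+$ at tips, and let $\phi_u(c)=0$ at other nodes. With parents taken in the tree underlying $P$, consider the constraints

$$\begin{aligned}
X_{u,c}&\ge\phi_u(c)+\sum_{v:\,v^-=u}Y_{v,c}&&\text{for each cell }c\text{ at }u,\\
Y_{v,c}&\ge X_{v,c'}&&\text{for compatible cells }c\text{ at }v^-\text{ and }c'\text{ at }v,\\
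B&\ge X_{\mathrm{root},c}&&\text{for each cell }c\text{ at the root}.
\end{aligned}\tag{6}$$

Each inequality with a positive part is a pair of linear inequalities. So (6) is a system of polynomial size, linear in $(h,X,Y,B)$ jointly.

Every cell meets its projection of $P$ and therefore has a compatible cell at each neighbor. For fixed $h$, induction from the bottom shows that the least feasible $X_{u,c}$ is the largest sum of $\phi$ over labellings of the subtree of $u$ with $c_u=c$. The least feasible $B$ is thus $\widetilde H(h)$.

For part (b), return $\widetilde H(h)$ at the floors of $q$. The claim follows from (5), Lemma 8(ii) and $\mathrm{OPT}\le\mathrm{err}(q)$.

**Step 3: tips with many leaves.** Put $K=\lceil2/\eta\rceil$, and let $h^*$ be the floors of an optimal law. Then $\sum_fm_fh^*_f\le1$. Since $\sum_fz_f=1$ on $\mathcal Z$,

$$\mathrm{OPT}=H(h^*)\ge1-\sum_fh^*_f\ge\sum_f(m_f-1)h^*_f\ge K\sum_{f:\,m_f>K}h^*_f.$$

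Let $h^\circ$ be $h^*$ with its entries set to zero wherever $m_f>K$. The function $H$ is 1-Lipschitz in $\ell_1$, so

$$H(h^\circ)\le(1+\eta/2)\,\mathrm{OPT}.\tag{7}$$

**Step 4: the sampler.** Below each tip, list leaves by depth-first search, stopping once $K+1$ have been found. Every legal token leads to a leaf, so this takes $O(KT)$ mask calls per tip. Minimize $B$ subject to (6) and

$$h\ge0,\qquad h_f=0\ \text{ if }m_f>K,\qquad\sum_{f:\,m_f\le K}m_fh_f\le1.$$

The vector $h^\circ$ is feasible. By (5) and (7), the optimum satisfies $B\le(1+\eta)\mathrm{OPT}$.

Give probability $h_f$ to each leaf of each tip with $m_f\le K$, and add any unused probability to one arbitrary leaf. The resulting law $q$ has floors at least $h$. Since $H$ is nonincreasing in each coordinate,

$$\mathrm{err}(q)\le H(h)\le\widetilde H(h)\le B.\qquad\square$$

### A.4 Proof of Proposition 4

As in Step 2 of Lemma 8, the valid mass $t_f$ below each frontier prefix can be any number in $[0,r_f]$. It can be split arbitrarily among the leaves below $f$, and these choices are independent across prefixes.

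**Step 1: the lower bound.** Taking all $t_f=0$ gives

$$\mathrm{err}(q)\ge q(\text{unresolved leaves})\ge\sum_fm_fh_f.\tag{8}$$

Now fix $S\subseteq F$. For each $f\in S$, put mass $r_f$ on a leaf attaining the floor, and take $t_f=0$ outside $S$. The chosen leaves have probability $g(r(S))$ under the conditional law and $h(S)$ under $q$. Hence $\mathrm{err}(q)\ge G(h)$.

**Step 2: the upper bound.** Let $\mu\in\mathcal M$. On resolved leaves both $\mu$ and $q^h$ are proportional to $p$, so their difference has one sign there. If $\mu\ge q^h$ on those leaves, then

$$\mathrm{TV}(q^h,\mu)=\sum_x(q^h(x)-\mu(x))^+\le\sum_fm_fh_f.$$

Otherwise only unresolved leaves contribute to $\sum_x(\mu(x)-q^h(x))^+$. Put $Z=L+t(F)$ and $S=\{f:t_f/Z>h_f\}$. By Step 5 of Lemma 8,

$$\mathrm{TV}(q^h,\mu)\le\frac{t(S)}Z-h(S)\le g(t(S))-h(S)\le g(r(S))-h(S).$$

Thus $\mathrm{err}(q^h)=G(h)$. Since $G(0)=\rho<1$, every minimizer of $G$ has $\sum_fm_fh_f<1$ and defines a law $q^h$. □

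### A.5 Proof of Theorem 5

**Lemma 10 (Rounding).** *Let $\chi\in[0,1]^F$ and $s=r\cdot\chi$. Suppose $r^*\ge0$ bounds $r_f$ for every $f$ with $0<\chi_f<1$. For every $h$ there is $S\subseteq F$ with*
$$g(r(S))-h(S)\ge\frac{L}{L+r^*}\,g(s)-h\cdot\chi.$$

*Proof.* While two coordinates are fractional, change them along the line that preserves $r\cdot\chi$, in a direction that does not increase $h\cdot\chi$, until one reaches 0 or 1. At most one fractional coordinate remains.

Now include each $f$ in $S$ with probability $\chi_f$. Then $\mathbb E\,r(S)=s$, and $r(S)\le s+r^*$ always. Therefore

$$\mathbb E\,g(r(S))\ge\frac{s}{L+s+r^*}\ge\frac{L}{L+r^*}\,g(s).$$

Also $\mathbb E\,h(S)$ is at most the original value of $h\cdot\chi$. Some outcome $S$ satisfies the claim. □

**Step 1: the choice of $\beta$.** The function $\tau'\mapsto g(R(\tau'))-\Gamma(1+\tau')$ is maximized at $\tau>0$. Its right derivative there is nonpositive and its left derivative is nonnegative. Since $g'(s)=\lambda$,

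$$\lambda\sum_{f:\,\tau m_f<1}m_fr_f\le\Gamma\le\lambda\sum_{f:\,\tau m_f\le1}m_fr_f.$$

So a suitable $\beta$ exists.

**Step 2: the error.** In each case of (2), $\min\{1,\tau m_f\}=1-\beta_f+\tau m_f\beta_f$. Multiplying by $\lambda r_f$ and summing gives

$$\lambda s=\lambda\sum_fr_f(1-\beta_f)+\tau\Gamma.$$

The concave function $g$ lies below its tangent at $s$. For every $S$, therefore,

$$g(r(S))-h(S)\le g(s)-\lambda s+\lambda\sum_{f\in S}r_f(1-\beta_f)\le g(s)-\tau\Gamma=\Gamma.$$

Proposition 4 gives $\mathrm{err}(q^h)=\Gamma$. Moreover $\Gamma\le\rho/(1+\tau)<\rho$.

**Step 3: the ratio.** Let $h'\ge0$ be arbitrary. Apply Lemma 10 with $\chi_f=\min\{1,\tau m_f\}$ and $r^*=r_{\max}$:

$$G(h')\ge\frac{L}{L+r_{\max}}\,g(s)-\tau\sum_fm_fh'_f\ge\frac{L}{L+r_{\max}}\,g(s)-\tau G(h').$$

Rearranging and minimizing over $h'$ gives $\mathrm{OPT}\ge L\Gamma/(L+r_{\max})$.

**Step 4: computation and equal counts.** Between consecutive breakpoints $1/m_f$, write $R(\tau)=a+b\tau$. On this piece the derivative of $g(R(\tau))/(1+\tau)$ has the sign of

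$$L(b-a)-R(\tau)^2.$$

It suffices to compare the breakpoints and at most one stationary point per piece. After sorting, running sums give all the coefficients.

If all $m_f=m$ and $R\le mL$, the displayed quantity on $(0,1/m)$ is at least $LmR-R^2\ge0$. Beyond $1/m$ the objective decreases. So $\tau=1/m$ is a maximizer and $\Gamma=\frac m{m+1}\rho$. Every $\chi_f$ now equals one, so Step 3 applies with $r^*=0$ and gives $\mathrm{OPT}=\Gamma$. □

### A.6 Proof of Proposition 6

**Step 1: bundles.** Give floor zero to the prefixes with $r_f=0$ and discard them. Put $K=\lceil2/\eta\rceil$, and call $\min\{m_f,K+1\}$ the *class* of $f$.

Make each prefix with $r_f\ge\eta R$ its own bundle. Within each class, pack the other prefixes greedily into bundles of mass in $[\eta R,2\eta R)$, leaving at most one lighter bundle. There are at most $1/\eta+K+1$ bundles.

Form a record with one exact row. It has one resolved leaf of mass $L$ and, for each bundle $J$, one frontier prefix of mass $r(J)$ whose leaf count is the class of $J$. Let $G'$ be its function from Proposition 4. Summing a vector $h$ within bundles gives a vector whose $G'$ value is at most $G(h)$. The new minimax value is therefore at most OPT.

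**Step 2: solving the small instance.** Theorem 2(a) and Proposition 4 give floors $h'$ with $G'(h')\le B\le(1+\eta)\mathrm{OPT}$. The entries of $h'$ in class $K+1$ sum to at most $B/(K+1)$. Set them to zero. Then $G'(h')\le(1+\eta/2)B$.

**Step 3: lifting.** For $f\in J$, put $h_f=h'_Jr_f/r(J)$. This preserves the first term in the definition of $G'$, which is at most one.

Given $S\subseteq F$, put $\chi_J=r(S\cap J)/r(J)$. Then $r(S)=\sum_Jr(J)\chi_J$ and $h(S)=h'\cdot\chi$. Only bundles of mass below $2\eta R\le2\eta L$ can be fractional. Lemma 10, applied to the bundles, gives

$$g(r(S))-h(S)\le G'(h')+2\eta\rho.$$

Hence $G(h)\le B':=(1+\eta/2)B+2\eta\rho$.

Adding the first term of $G$ to its term for $S=F$ shows that $\rho\le2\,\mathrm{OPT}$. Therefore

$$B'\le\big[(1+\eta/2)(1+\eta)+4\eta\big]\mathrm{OPT}\le(1+6\eta)\,\mathrm{OPT}.\qquad\square$$

### A.7 Proof of Theorem 7

**Step 1: the instance.** PARTITION asks whether positive integers $n_1,\dots,n_k$, with sum $W$, split into two sets of equal sum. Give the root one resolved leaf and frontier children $0,1,\dots,k$, with

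$$L=1,\qquad r_0=\kappa,\quad m_0=2,\qquad r_i=\frac{\kappa n_i}W,\quad m_i=1\quad(1\le i\le k).$$

To obtain a probability row, divide these masses by three and give the rest to failure. Scaling $L$ and all $r_f$ together does not change $G$, so we calculate with the unscaled values. Put

$$s=\frac{3\kappa}2,\qquad\lambda=\frac1{(1+s)^2},\qquad\gamma=\frac23\,g(s)=\lambda\kappa(1+s).$$

**Step 2: a candidate.** Set $h_0=\lambda\kappa s/2$ and $h_i=\lambda r_i$ for $i\ge1$. Then $\sum_fm_fh_f=\gamma$. For $t\ge0$ we have the identity

$$g(t)=\lambda s^2+\lambda t-\frac{\lambda(t-s)^2}{1+t}.$$

Taking $t=r(S)$ gives

$$g(r(S))-h(S)=\gamma-\lambda\kappa\Big(1-\frac s2\Big)\mathbf 1[0\notin S]-\frac{\lambda(t-s)^2}{1+t}.\tag{9}$$

In particular, $\mathrm{OPT}\le\gamma$.

**Step 3: a partition exists.** Let its two parts be $S_1$ and $S_2$. Both sets $S_j\cup\{0\}$ have mass $s$. For any law $q$ with floors $h'$, the three numbers

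$$\sum_fm_fh'_f,\qquad g(s)-h'(S_1\cup\{0\}),\qquad g(s)-h'(S_2\cup\{0\})$$

sum to $2g(s)=3\gamma$, and each is at most $\mathrm{err}(q)$. Hence $\mathrm{OPT}=\gamma$. For an optimal law all three equal $\gamma$, so that law gives the unresolved leaves probability at least $\gamma$.

**Step 4: no partition exists.** If $0\in S$, then $|t-s|\ge\kappa/(2W)$ and $1+t\le2$. If $0\notin S$, then (9) is at most $\gamma-5\lambda\kappa/8$. In both cases (9) is at most $\gamma-\Delta$, where

$$\Delta=\frac{\lambda\kappa^2}{8W^2}.$$

Multiply $h$ by $1-\Delta/(2\gamma)$. The first term of $G$ falls to $\gamma-\Delta/2$. Every other term rises by at most $\Delta/2$, because $h(F)\le\gamma$. Using $1+s\le7/4$,

$$\mathrm{OPT}\le\gamma-\frac\Delta2\le\Big(1-\frac{\kappa}{28W^2}\Big)\gamma.$$

By (8), an optimal law now gives the unresolved leaves probability less than $\gamma$.

**Step 5: conclusion.** Either OPT or an optimal law decides PARTITION. So does the number $B$ of Theorem 2(a) with $\eta=\kappa/(28W^2)$: it is at least $\gamma$ when a partition exists, and at most $(1-\eta^2)\gamma$ otherwise. For this $\eta$, $\log(1/\eta)$ is polynomial in the input length. □
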